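# Optimal Approximation of Joint Trap and Fake Target Placement in Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender in a turn-based reachability game places $M$ traps and $N\ge 1$ fake targets to maximize its stealthy deceptive sure winning region against an attacker who plays rank-reducing actions. Kulkarni, Cohen, Kamhoua and Fu state a $(1-1/e)$-approximation for this problem under conditions that make the objective submodular or supermodular. We give a guarantee for every game. It depends on the *alternation width* $\kappa$, the size of a minimum vertex cut between certain choices of the attacker and later choices of the defender. For each fixed $\varepsilon>0$, a polynomial-time algorithm achieves ratio $\rho-\varepsilon$, where
$$\kappa\rho+\Big(N+\frac M2\Big)\ln\frac1{1-\rho}=N .$$
For all fixed rational values of $M/N$ and $\kappa/N$, ratio $\rho+\varepsilon$ is NP-hard. Under the earlier conditions our algorithm achieves $1-1/e$, whereas the ratio of the earlier greedy algorithm can approach $1/2$ when both decoy types are used. If only the fake-target objective is assumed submodular, the threshold is $1-e^{-N/(M+N)}$. On unrestricted $n$-state games, ratio $n^{-1+\varepsilon}$ is NP-hard.

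*Keywords:* games on graphs, hypergames, decoy placement, approximation algorithms, hardness of approximation

## 1. Introduction

A defender who cannot stop a well-informed attacker may still stop a misinformed one. Kulkarni, Cohen, Kamhoua and Fu [1] study this possibility in a reachability game between a defender (P1) and an attacker (P2). P1 has two kinds of decoys. A *trap* ends the play but looks like an ordinary state. A *fake target* also ends the play, and it looks like a goal, so it changes the routes that P2 prefers. A placement is valued by the number of states from which P1 can steer P2 into a decoy.

The main algorithmic result of [1] is a greedy placement with a stated ratio of $1-1/e$. It assumes conditions on both decoy types which, as we show, imply that a group of decoys never wins a state unless one member wins it alone. This already excludes an attacker with two equally short routes that must both be trapped. We therefore ask: *what fraction of the optimum can be guaranteed in polynomial time when decoys may have to work together?*

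**Contributions.** Our positive results concern the sure winning criterion, with $M$ traps and $N\ge1$ fake targets.

First, we remove the conditions of [1]. We associate with each game an integer $\kappa$, computable by maximum flow, and achieve the ratio $\rho-\varepsilon$ of the abstract on every game (Theorem 1). Since
$$\rho\ \ge\ 1-\exp\Big(-\frac{N}{N+M/2+\kappa}\Big),$$
this is a constant factor whenever $M+\kappa=O(N)$. Under the conditions of [1], the same algorithm achieves $1-1/e$ for all $M$ (Corollary 2). That case needs a different algorithm from the one in [1], whose stated guarantee fails when both budgets are positive (Example 2).

Second, we prove that $\rho$ is the approximation threshold for every fixed rational pair $(M/N,\kappa/N)$, unless P = NP (Theorem 2). Some rounded values follow.

| $(M/N,\ \kappa/N)$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|---|
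| $\rho$ | 0.632 | 0.487 | 0.393 | 0.433 | 0.351 |

Finally, we treat games of unbounded width, where Theorem 1 gives little. Submodularity of the fake-target objective alone yields ratio $1-e^{-N/(M+N)}$, which is optimal unless P = NP (Theorem 3). With no assumption, ratio $n^{-1+\varepsilon}$ is NP-hard under both the sure and the almost-sure criterion (Theorem 4).

**Related Work.** The closest work is [1] and its predecessor [2], which considers traps only. For attack graphs, Ngo, Guo and Nguyen [3] prove hardness of exact honeypot placement using entry nodes with two routes that must both be blocked. Our reduction contains the same two-route device. Anshelevich et al. [4] contrast spreading and non-spreading vaccines in the firefighter problem, and find a coverage structure for the former and strong inapproximability for the latter. Fake targets and traps behave similarly when P1 has no choices. General guarantees for non-submodular maximization [5] decay with the number of complementary items, which is unbounded here even when $\kappa=0$.

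We use several established tools: the greedy analysis of Nemhauser, Wolsey and Fisher [6], the pipage rounding of Ageev and Sviridenko [7], and the proof system and partition gadget of Feige [8] (see also [9]). Amplifying a set cover instance to a polynomial gap is an idea from influence maximization [10]. The new ingredients are a covering lemma for deceptive winning regions (Lemma 3) and game constructions showing that the resulting ratio cannot be improved.

Section 2 collects background and Section 3 states the problem. Section 4 contains the results and proofs, and Section 5 concludes.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A game $\mathcal G$ is a finite directed graph in which every state has a successor and belongs to P1 or P2, together with a set $F$ of sink states. The owner of the current state chooses the next one. P2 wins by reaching $F$.

Let $W$ be P2's winning region, $V=W\setminus F$ and $n=|V|$. For $Y\subseteq V$, let $r_Y(s)$ be the least number of steps within which P2 can force a visit to $F\cup Y$ from $s$. The *rank* of $s$ is $r(s)=r_\emptyset(s)$.

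Adding $Y\subseteq V$ to the goal set leaves $W$ unchanged [1, Proposition 2(b)]. P1 cannot leave $W$ and a rational P2 does not, so we delete all states outside $W$. Then $r_Y=0$ on $F\cup Y$, and elsewhere
$$r_Y(s)=\begin{cases}1+\max_{s\to t}r_Y(t)&\text{at P1 states},\\ 1+\min_{s\to t}r_Y(t)&\text{at P2 states}.\end{cases}$$
Enlarging $Y$ cannot increase $r_Y$.

Our lower bounds use two known facts. In both, $\varphi$ is a 3CNF formula.

**Fact 1** ([8, Lemma 2.3.1]). Fix $k\ge2$ and $\delta>0$. From $\varphi$ one can compute in polynomial time:

- disjoint vertex sets $U_1,\dots,U_k$ of a common size $p$;
- a multiset $E$ of tuples from $U_1\times\dots\times U_k$, with every vertex in exactly $|E|/p$ tuples;
- maps $\pi_{\tau,i}:\Sigma\to\Lambda$ for $\tau\in E$ and $i\le k$, where the finite alphabets depend only on $k$ and $\delta$.

If $\varphi$ is satisfiable, some labeling $\sigma:\bigcup_iU_i\to\Sigma$ makes the $k$ values $\pi_{\tau,i}(\sigma(\tau_i))$ equal for every $\tau$. Otherwise, under every labeling, these values are pairwise distinct for all but at most a $\delta$ fraction of the tuples.

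This also follows from the non-partite form in [9, Proposition 3.2]. Take $k$ copies of the vertex set and all cyclic shifts of each hyperedge, which multiplies $\delta$ by at most $k^2$.

**Fact 2** ([11]). Fix $c\ge1$. From $\varphi$ one can compute in polynomial time a set cover instance and an integer $q$ with the following property. The minimum cover has size at most $q$ if $\varphi$ is satisfiable, and more than $cq$ otherwise.

## 3. Problem Formulation

We use the model of [1]. P1 chooses traps $X\subseteq V$ and fake targets $Y\subseteq V$. P2 does not suspect deception, takes $F\cup Y$ for its goal set, and may play any move that decreases $r_Y$. All moves of P1 inside $W$ are stealthy, because P2 regards them all as losing.

**Definition 2 (Deceptive Sure Winning Region).** The set $D(X,Y)\subseteq V$ of *won* states is defined by recursion on $r_Y$. States of $X\cup Y$ are won and states of $F$ are not. Any other P1 state is won if and only if some successor is won. Any other P2 state $s$ is won if and only if all successors $t$ with $r_Y(t)<r_Y(s)$ are won.

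This is the region $\mathsf{DSWin}_1(X,Y)$ obtained by solving the hypergame of [1, Definition 8]. We allow $X$ and $Y$ to overlap in the analysis, since $D(X,Y)=D(X\setminus Y,Y)$.

**Problem 1** ([1, Eq. (2)]). Given $\mathcal G$, $M$ and $N$, maximize $|D(X,Y)|$ over disjoint $X,Y\subseteq V$ with $|X|\le M$ and $|Y|\le N$.

An algorithm has *ratio* $c$ if its value is always at least $c$ times the optimum $\mathsf{OPT}$. We write
$$A_v=D(\{v\},\emptyset),\qquad B_v=D(\emptyset,\{v\}),\qquad \mathsf{Cov}(X,Y)=\bigcup_{v\in X}A_v\cup\bigcup_{v\in Y}B_v,$$
and $f(X)=|D(X,\emptyset)|$, $g(Y)=|D(\emptyset,Y)|$.

The *union condition* holds for traps if $D(X,\emptyset)=\mathsf{Cov}(X,\emptyset)$ for all $X$. It holds for fake targets if $D(\emptyset,Y)=\mathsf{Cov}(\emptyset,Y)$ for all $Y$. For each decoy type, the guarantee in [1] assumes either the union condition or a condition implying supermodularity [1, Theorems 3 and 4, parts (b) and (c)].

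**Example 1 (Running Example).** Fix $L\ge2$ and let all states belong to P2. The states $a,b',p_1,\dots,p_L$ lead directly to the goal, and $b$ leads to $b'$. There are $L+1$ further states whose only successor is $a$. Each of $u_1,\dots,u_L$ has two successors, with $u_i$ leading to $p_i$ and $b$.

Either decoy at $a$ wins $L+2$ states. A fake target at $b$ wins $b,u_1,\dots,u_L$, whereas a trap at $b$ wins only $b$.

## 4. Main Results

Section 4.1 expresses the effect of fake targets through ranks, and Section 4.2 bounds every winning region by single-decoy regions. Section 4.3 turns that bound into an algorithm, and Section 4.4 proves its optimality. Section 4.5 considers unbounded width.

### 4.1. Effect of Fake Targets on the Winning Region

Let $\Delta(Y)=\{s\in V: r_Y(s)<r(s)\}$. This set contains $Y$ and grows with $Y$.

**Lemma 1.** Let $X,Y\subseteq V$.

(a) Every $s\in\Delta(Y)$ lies in $D(X,Y)$ and has a path of length at most $r_Y(s)$ to $Y$.

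(b) $D(X,Y)=D(X\cup\Delta(Y),\emptyset)$.

*Proof.* (a) We use induction on $r_Y(s)$. The case $s\in Y$ is immediate, so let $s\notin Y$.

If $s$ belongs to P1, choose a successor $t$ with $r(t)=r(s)-1$. Then $r_Y(t)\le r_Y(s)-1<r(t)$, so $t\in\Delta(Y)$. If $s$ belongs to P2, every successor $t$ with $r_Y(t)<r_Y(s)$ satisfies
$$r_Y(t)=r_Y(s)-1<r(s)-1\le r(t),$$
and at least one such successor exists. In both cases the induction hypothesis gives both claims.

(b) We use induction on $r(s)$. Both sides contain $X\cup\Delta(Y)$, by (a), and both avoid $F$. Any other state has $r_Y(s)=r(s)$.

At a P1 state, both sides apply the same rule to successors of smaller rank. At a P2 state, every move that decreases $r$ also decreases $r_Y$. Any additional move that decreases $r_Y$ leads to a state $t$ with $r_Y(t)<r(s)\le r(t)$, which is won by (a). Hence $s\in D(X,Y)$ exactly when all its successors of smaller rank are in $D(X,Y)$. This is the rule for the right-hand side. ∎

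The set $D(Z,\emptyset)$ grows with $Z$, and $X\cup\Delta(Y)\subseteq\Delta(X\cup Y)$. This gives the following corollary, which includes [1, Theorem 2].

**Corollary 1.** $D$ is monotone in both arguments, and $\mathsf{Cov}(X,Y)\subseteq D(X,Y)\subseteq D(\emptyset,X\cup Y)$.

### 4.2. Alternation Width and a Covering Lemma

**Definition 3 (Alternation Width).** A state $s\in V$ is *simple* if, for all $X,Y\subseteq V$, membership in $D(X,Y)$ implies membership in $\mathsf{Cov}(X,Y)$. A *junction* is a non-simple P2 state with at least two successors, and $J$ denotes the set of junctions. A *fork* is a P1 state with at least two successors.

A *separator* is a set $K\subseteq V$ that meets every path from a junction to a fork, endpoints included. The *alternation width* $\kappa$ is the minimum size of a separator.

By monotonicity, $s$ is simple exactly when
$$s\notin D\big(\{v:s\notin A_v\},\{v:s\notin B_v\}\big).$$
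Thus $J$ is found by solving $O(n)$ hypergames. A minimum separator is then a minimum vertex cut. By Menger's theorem, $\kappa$ is the largest number of vertex-disjoint paths from junctions to forks.

In particular, $\kappa=0$ for attack graphs, where P1 has no choices. The same holds whenever no choice of P1 can follow a choice of P2. Such games may have many junctions. The conditions of [1] allow none.

**Proposition 1.** Suppose that, for each decoy type, either the union condition holds or the corresponding function $f$ or $g$ is supermodular. Then $J=\emptyset$ and $\kappa=0$.

*Proof.* Suppose $g$ is supermodular. Since $g(\emptyset)=0$, we have $g(Z)+g(V\setminus Z)\le g(V)=n$. Every region contains its decoys, so $D(\emptyset,Z)=Z$ for all $Z$, and the union condition holds. The same argument applies to $f$.

Both union conditions therefore hold. Lemma 1(b) gives
$$D(X,Y)=D(X,\emptyset)\cup D(\Delta(Y),\emptyset)=D(X,\emptyset)\cup D(\emptyset,Y)=\mathsf{Cov}(X,Y),$$
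so every state is simple. ∎

The next lemma shows that the attraction of a fake target passes backwards along short paths without forks.

**Lemma 2.** Let $v_0,\dots,v_\ell$ be a path in $V$ with $\ell<r(v_0)$. If none of $v_0,\dots,v_{\ell-1}$ is a fork, then $v_0\in B_{v_\ell}$.

*Proof.* P2 can force the play along the path, so $r_{\{v_\ell\}}(v_0)\le\ell<r(v_0)$. Apply Lemma 1(a). ∎

**Lemma 3 (Covering Lemma).** Let $K$ be a separator and let $s\in D(X,Y)$. Then both of the following hold.

(a) $s\in\mathsf{Cov}(X,Y\cup J)$.

(b) Either $s\in\mathsf{Cov}(X,Y\cup K)$, or $s\in B_v\cap B_{v'}$ for two distinct $v,v'\in X$.

*Proof.* We use induction on $r(s)$. If $s$ is simple or lies in $X\cup Y$, then $s\in\mathsf{Cov}(X,Y)$ and both claims hold. Assume neither is the case.

Suppose $s$ belongs to P1 or has only one successor. Then some successor $t$ lies in $D(X,Y)$ and has $r(t)<r(s)$. Moreover, every region $D(X',Y')$ containing $t$ contains $s$. The claims for $t$ therefore imply those for $s$.

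In the remaining case $s$ is a junction, and (a) follows from $s\in B_s$. For (b) we distinguish two cases.

*Case 1: some path of length less than $r(s)$ leads from $s$ to $Y\cup K$.* Stop the path at its first state $v\in Y\cup K$. The earlier states avoid $K$. Since $s$ is a junction and $K$ is a separator, none of them is a fork. Lemma 2 gives $s\in B_v$.

*Case 2: there is no such path.* Let $Q$ be the set of states of $V$ reachable from $s$ by moves that decrease $r$, including $s$ itself. Such a path to $v\in Q$ stays in $Q$ and has length at most $r(s)-r(v)<r(s)$. Hence $Q$ avoids $K$, and therefore contains no fork. By Lemma 2,
$$s\in B_v\quad\text{for all }v\in Q. \tag{1}$$

The set $Q$ also avoids $\Delta(Y)$. Indeed, if $v\in Q\cap\Delta(Y)$, Lemma 1(a) gives a path from $s$ to $Y$ of length at most $r(s)-r(v)+r_Y(v)<r(s)$, which this case excludes.

Whether $s\in D(Z,\emptyset)$ depends only on $Z\cap Q$. Lemma 1(b) thus yields $s\in D(X\cap Q,\emptyset)$. Since $D(\emptyset,\emptyset)=\emptyset$, the set $X\cap Q$ is nonempty. If it equals $\{v\}$, then $s\in A_v$. Otherwise it contains two distinct states, and (1) proves (b). ∎

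Outside the region covered by $K$, a state that needs several traps is thus covered *twice* by fake targets at those traps' positions. Half a fake target at each position suffices fractionally. This is the source of the term $M/2$.

### 4.3. Joint Placement of Traps and Fake Targets

Let $N\ge1$ and $R=N+\min\{M/2,|J|\}$. Let $\hat\rho\in(0,1)$ be the unique solution of
$$\kappa\hat\rho+R\ln\frac1{1-\hat\rho}=N. \tag{2}$$
Since $R\le N+M/2$, we have $\hat\rho\ge\rho$. For $x,y\in[0,1]^V$, define
$$\Psi(x,y)=\sum_{s\in V}\Big(1-\prod_{v:\,s\in A_v}(1-x_v)\prod_{v:\,s\in B_v}(1-y_v)\Big).$$
At the indicator vectors of $X$ and $Y$, this equals $|\mathsf{Cov}(X,Y)|$.

**Algorithm 1 (Joint Decoy Placement).**

1. Compute all $A_v$ and $B_v$, the set $J$, and a minimum separator $K$. Put $V_0=V\setminus\bigcup_{v\in K}B_v$.
2. With all variables in $[0,1]$, maximize $\sum_{s\in V_0}z_s$ subject to
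$$\sum_vx_v\le M,\qquad\sum_vy_v\le R,\qquad z_s\le\sum_{v:\,s\in A_v}x_v+\sum_{v:\,s\in B_v}y_v\quad(s\in V_0).$$
3. Find by bisection a rational $\theta$ with $\max\{0,\hat\rho-\varepsilon\}\le\theta\le\hat\rho$. Put $\lambda=(N-\kappa\theta)/R$. Set $\hat y_v=\theta$ for $v\in K$ and $\hat y_v=\lambda y_v$ otherwise.
4. Round $(x,\hat y)$ to sets $X,Y$ by pipage rounding on $\Psi$, as described below. Return $(X\setminus Y,Y)$.

**Theorem 1.** Fix $\varepsilon>0$. For every game and all $M\ge0$ and $N\ge1$, Algorithm 1 returns in polynomial time a feasible placement of value at least $(\hat\rho-\varepsilon)\mathsf{OPT}$. If $\kappa=0$, the value is at least $\hat\rho\,\mathsf{OPT}$.

*Proof.* Let $(X^*,Y^*)$ be optimal and put $D^*=D(X^*,Y^*)$.

**(The linear program).** Take $x=\mathbf 1_{X^*}$ and $z=\mathbf 1_{D^*\cap V_0}$. If $M/2\le|J|$, take $y=\mathbf 1_{Y^*}+\frac12\mathbf 1_{X^*}$. This point is feasible by Lemma 3(b), because $V_0$ avoids every $B_v$ with $v\in K$. Otherwise take $y=\mathbf 1_{Y^*\cup J}$, which is feasible by Lemma 3(a). The optimal solution $(x,y,z)$ found in Step 2 therefore satisfies $\sum_sz_s\ge|D^*\cap V_0|$.

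**(Scaling).** By (2) and $R\ge N$,
$$\ln\frac1{1-\hat\rho}\le\lambda\le1 .$$
Hence $\hat y\in[0,1]^V$ and $\sum_v\hat y_v\le\kappa\theta+\lambda R=N$.

A state of $V\setminus V_0$ lies in some $B_v$ with $v\in K$, so it contributes at least $\theta$ to $\Psi(x,\hat y)$. The term of a state $s\in V_0$ involves no $\hat y_v$ with $v\in K$. Using $1-t\le e^{-t}$ and $\lambda\le1$, and then concavity, that term is at least
$$1-e^{-\lambda z_s}\ge(1-e^{-\lambda})z_s\ge\hat\rho z_s .$$
Consequently,
$$\Psi(x,\hat y)\ge\theta\,|V\setminus V_0|+\hat\rho\,|D^*\cap V_0|\ge\theta\,\mathsf{OPT}.$$
If $\kappa=0$, then $V_0=V$ and the bound is $\hat\rho\,\mathsf{OPT}$.

**(Rounding).** We follow [7]. Choose two fractional coordinates of the same vector, add $t$ to one and subtract $t$ from the other. Each summand of $\Psi$ becomes a polynomial in $t$ of degree at most two with nonnegative quadratic coefficient. So $\Psi$ is convex in $t$, and moving to the better endpoint of the feasible interval does not decrease it. This preserves the sum and makes another coordinate integral.

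After at most $2n$ steps, each vector has at most one fractional coordinate. Round these up. The budgets remain satisfied because they are integers, and $\Psi$ does not decrease. The resulting sets satisfy $|D(X,Y)|\ge|\mathsf{Cov}(X,Y)|\ge\Psi(x,\hat y)$ by Corollary 1. ∎

**Corollary 2.** For $N\ge1$, Algorithm 1 has ratio:

(a) $1-\exp\big(-N/(N+M/2+\kappa)\big)-\varepsilon$ on every game;

(b) $1-e^{-2N/(2N+M)}$ when $\kappa=0$, in particular on attack graphs;

(c) $1-1/e$ under the hypotheses of Proposition 1, for every $M$.

*Proof.* For (a), use $\hat\rho\le\ln\frac1{1-\hat\rho}$ in (2). For (b), put $\kappa=0$ in (2). For (c), Proposition 1 gives $\kappa=0$ and $R=N$. ∎

**Example 2.** In Example 1, $u_i$ is won exactly when $u_i$ or $p_i$ carries a decoy, or $b$ is a fake target. All other states have one successor. Hence every state is simple and both union conditions hold.

Take $M=N=1$. The greedy procedure [1, Algorithm 2] places its fake target first and chooses $a$. Its trap then adds only two states, for a total of $L+4$. A trap at $a$ and a fake target at $b$ win $2L+3$ states. The quotient tends to $1/2$, so that procedure does not have the guarantee in Corollary 2(c).

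### 4.4. Optimality of the Approximation Ratio

**Theorem 2.** Fix rationals $\mu,\nu\ge0$ and $\varepsilon>0$. Put $\gamma=1+\mu/2$, and let $\rho$ solve
$$\nu\rho+\gamma\ln\frac1{1-\rho}=1 .$$
It is NP-hard to achieve ratio $\rho+\varepsilon$ for Problem 1 on instances with $M=\mu N$ and $\kappa=\nu N$. This holds even if all ranks are at most five and the game has no cycle outside $F$.

*Proof.* We reduce from 3SAT and may assume $\varepsilon<1$.

**(Parameters).** Put $\eta=\varepsilon/6$. Choose an integer $b\ge3$ such that $\mu b/2$ and $\nu b$ are integers, and set $h=b-1+\mu b/2$. Since $h/b\to\gamma$, we can take $b$ so large that
$$(1-1/h)^{bt}\ge e^{-t/\gamma}-\eta\qquad(0\le t\le1). \tag{3}$$
Put
$$k=b-1+\mu b,\qquad c=(1+\mu)b,\qquad T=\lceil2c/\eta\rceil,\qquad\delta=\eta/(2T^2).$$

Apply Facts 1 and 2 to the same formula $\varphi$. Taking $2q$ disjoint copies of the first instance and $2p$ of the second, we may assume that $q=p$ and that the universe has at least two elements. Set $N=bp$ and $M=\mu bp$, so that $M+N=cp$.

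Partition $\{1,\dots,k\}$ into $b-1$ singletons and $\mu b/2$ pairs. Call these parts *slots* and number them $1,\dots,h$.

Define $\alpha\in[0,1)$ by $\alpha/(1-\alpha)=\nu(1-\rho)/\gamma$, and let
$$\psi(\theta)=\alpha\theta+(1-\alpha)\big(1-e^{-(1-\nu\theta)/\gamma}\big).$$
This function is concave. Since $e^{-(1-\nu\rho)/\gamma}=1-\rho$, we have $\psi(\rho)=\rho$ and $\psi'(\rho)=0$. Therefore
$$\psi(\theta)\le\rho\quad\text{for all }\theta. \tag{4}$$
Fix a rational $\alpha'$ within $\eta$ of $\alpha$, with $\alpha'=0$ if $\nu=0$ and $0<\alpha'<1$ otherwise.

**(Construction).** There is one goal state. A *tail of rank $j$* is a new path of $j$ single-successor states leading to the goal. An edge to a tail enters its first state.

For each vertex $u$ and label $a\in\Sigma$, create a *label state* $(u,a)$. For each set of the set cover instance, create a *set state*. All these states lead only to the goal.

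For each $\tau\in E$ and each map $\omega:\Lambda\to\{1,\dots,h\}$, create a P1 state $(\tau,\omega)$, called a *test*. Its successors are the goal and the following new P2 states, called *links*.

- For each singleton slot $\{i\}$, with number $j$, and each $a$ with $\omega(\pi_{\tau,i}(a))=j$, there is a link leading to $(\tau_i,a)$ and to a tail of rank 1.
- For each pair slot $\{i,i'\}$, with number $j$, and all $a,a'$ with $\pi_{\tau,i}(a)=\pi_{\tau,i'}(a')$ and $\omega(\pi_{\tau,i}(a))=j$, there is a link leading to $(\tau_i,a)$ and $(\tau_{i'},a')$.

For each universe element, create a P2 *element state* leading to the set states that contain it. Create $\nu N$ P1 states, called *relays*, each leading to all element states. Give each relay the same positive number of *filters*. A filter is a P2 state leading to its relay and to a tail of rank 3. Element states, relays and filters have ranks 2, 3 and 4, respectively.

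Tests and filters are called *prizes*. Repeating all tuples equally often preserves Fact 1. We choose the number of repetitions and the number of filters per relay, both polynomially bounded, so that there are $n_0\ge(M+N)/\eta$ prizes and exactly an $\alpha'$ fraction of them are filters.

Let $L$ be the number of states created so far. Give each prize $L$ new *pendants*, whose only successor is that prize. The *cell* of a prize consists of the prize, its pendants, and the links and tails created for it. Cells are disjoint. A cell is *clean* if it contains no decoy.

**(Width).** Among P2 states with several successors, only filters can reach a fork, and the only forks they reach are relays. Hence the relays form a separator.

Each filter is a junction: traps on its relay and on its tail win it together, but neither wins it alone. Each relay is a fork. One filter per relay thus gives $\nu N$ disjoint junction-to-fork paths, and $\kappa=\nu N$.

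**(Satisfiable case).** Let $\sigma$ be the labeling from Fact 1. For $u\in U_i$, place a fake target on $(u,\sigma(u))$ if $i$ is in a singleton slot, and a trap otherwise. Also place fake targets on a set cover of size at most $p$. This uses $M$ traps and at most $N$ fake targets.

For a test $(\tau,\omega)$, let $\ell$ be the common value of the $\pi_{\tau,i}(\sigma(\tau_i))$. Slot $\omega(\ell)$ supplies a link with either a fake successor or two trapped successors. That link is won, and so is the test.

Every element state now has $r_Y=1$, every relay has $r_Y=2$, and every filter has $r_Y=3$. All filters are won by Lemma 1(a). Hence $\mathsf{OPT}\ge Ln_0$.

**(Unsatisfiable case).** Fix a feasible placement $(X,Y)$. Let $\theta$ be the fraction of relays in $Y$, with $\theta=0$ if there are no relays. Then $\nu\theta\le1$.

*Filters.* The tail of a filter in a clean cell is not won. By Lemma 1(b), such a filter is won only if it lies in $\Delta(Y)$, which requires its relay to lie in $\Delta(Y)$.

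If a relay outside $Y$ lies in $\Delta(Y)$, then every element state is in $Y$ or has a successor in $Y$. This yields a set cover of size at most $N\le cp$, which is impossible. So at most a $\theta$ fraction of the filters are both won and in clean cells.

*Tests.* Let $d_\tau$ count the decoys on label states of the vertices of $\tau$, and let $y_\tau$ count the fake targets among them. By regularity, averaging over $\tau\in E$ gives
$$\mathbb E[d_\tau]\le c,\qquad\mathbb E[y_\tau]\le b(1-\nu\theta).$$
Say that $\tau$ has a *collision* if there are decoys on $(\tau_i,a)$ and $(\tau_{i'},a')$ with $i\ne i'$ and $\pi_{\tau,i}(a)=\pi_{\tau,i'}(a')$.

By Markov's inequality, at most an $\eta/2$ fraction of the tuples have $d_\tau>T$. Label each vertex independently by a uniformly random one of its labels carrying a decoy, or arbitrarily if there is none. A tuple with a collision and $d_\tau\le T$ receives two equal projected labels with probability at least $1/T^2$. By Fact 1, such tuples form at most a $T^2\delta=\eta/2$ fraction. Thus at most an $\eta$ fraction of the tuples have a collision.

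Let $\tau$ have no collision, and suppose $(\tau,\omega)$ is won and its cell is clean. Then one of its links is won. States of rank 1 are won only when they carry a decoy, so this link has a fake successor or has decoys on both successors. Cleanliness and the absence of collisions exclude the latter. Hence
$$\omega(\pi_{\tau,i}(a))\text{ is the number of the slot containing }i,\quad\text{for some }(\tau_i,a)\in Y. \tag{5}$$

As there is no collision, fake targets with the same projected label have the same index $i$ and define the same event in (5). For uniformly random $\omega$, condition (5) is therefore a union of at most $y_\tau$ independent events of probability $1/h$. Its probability is at most $1-(1-1/h)^{y_\tau}$, an increasing concave function of $y_\tau$.

By Jensen's inequality and (3), the fraction of tests that are both won and in clean cells is at most
$$\eta+1-(1-1/h)^{b(1-\nu\theta)}\le1-e^{-(1-\nu\theta)/\gamma}+2\eta .$$

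*Total.* In a clean cell, a pendant is won exactly when its prize is. At most $M+N\le\eta n_0$ cells are not clean, and only $L\le\eta Ln_0$ states are not pendants. Replacing $\alpha'$ by $\alpha$ costs a further $\eta$. By (4),
$$|D(X,Y)|\le(\psi(\theta)+5\eta)Ln_0<(\rho+\varepsilon)Ln_0 .$$
An algorithm with ratio $\rho+\varepsilon$ would therefore decide whether $\varphi$ is satisfiable. ∎

### 4.5. Decoy Placement in Games of Unbounded Width

The threshold in Theorem 2 satisfies $\rho\le1/(\gamma+\nu)$, so it vanishes as the relative width grows. An assumption on fake targets alone removes the dependence on width.

**Theorem 3.** If $g$ is submodular and $N\ge1$, placing $N$ fake targets greedily achieves ratio $1-e^{-N/(M+N)}$ for Problem 1. For every fixed rational $\mu\ge0$ and $\varepsilon>0$, ratio $1-e^{-1/(1+\mu)}+\varepsilon$ is NP-hard on instances with $M=\mu N$, even under the union condition for fake targets.

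*Proof.* By Corollary 1, $g$ is monotone and $g(X^*\cup Y^*)\ge\mathsf{OPT}$ for an optimal placement. As in [6], submodularity then implies that each greedy step closes at least a $1/(M+N)$ fraction of the remaining gap to $\mathsf{OPT}$. This proves the first claim.

For hardness, use the preceding reduction with $\nu=0$, $\gamma=1+\mu$ and $h=k$, making every slot a singleton. Keep the set states and omit the element states. The first $b-1$ slots use the same links as before. In the other $\mu b$ slots, the link for a label state $w$ is instead a P2 state with these successors:

- the first state of a new path of two single-successor states leading to $w$;
- for each universe element, a new P1 state leading to the set states containing that element and to a tail of rank 2.

These successors all have rank 3. The new states belong to the cell of the test.

Each new P1 state has its tail as its unique successor of largest rank. The link therefore lies in $\Delta(Y)$ exactly when $Y$ contains $w$, the link itself, or one of its new states. Otherwise it is won only if all its successors are won.

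Suppose $X=\emptyset$. Winning the path to $w$ then puts the link in $\Delta(Y)$. So whenever a new link is won, a single member of $Y$ already wins it. The same holds for the old links. Every other state belongs to P1 or has one successor, so induction on rank proves the union condition for fake targets.

If $\varphi$ is satisfiable, put fake targets on a set cover of size at most $p$ and on the labels chosen by $\sigma$ in the first $b-1$ slots. Put traps on the labels chosen in the other slots. All links to chosen labels are won, and hence so are all tests.

If $\varphi$ is unsatisfiable, the at most $M+N=cp$ set states carrying decoys do not form a cover. A link in a clean cell is then won only if its label state is a fake target. Thus (5) holds again. The same count bounds the value by $(1-e^{-1/\gamma}+5\eta)Ln_0$. ∎

Our last result also covers the almost-sure criterion of [1]. There P2 plays every move that stays in $W$ with positive probability, and P1 must reach a decoy with probability one. If there is no cycle outside $F$, the winning region follows the recursion of Definition 2, except that a P2 state without a decoy is won exactly when *all* its successors are.

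**Theorem 4.** For every fixed $\varepsilon\in(0,1)$, ratio $n^{-1+\varepsilon}$ is NP-hard under both the sure and the almost-sure criterion. This holds even with only traps, and even with only fake targets.

*Proof.* We reduce from deciding whether a set cover instance has a cover of size at most $k$. Let $m$ be the total number of sets and elements, and assume $1\le k<m$. Choose any budgets with $M+N=k$, and put $H=\lceil(6/\varepsilon)\log_2m\rceil$.

Create a state of rank 1 for each set. Take a complete binary tree of depth $H$, and assign $k+1$ P2 states, called *gates*, to each node. The successors of a gate are its own new P1 states, called *buffers*.

- A gate at the root has one buffer per element, leading to the set states containing that element.
- Any other gate has one buffer per gate of the parent node, leading to that gate.
- Each buffer of a gate at depth $d$ also leads to a tail of rank $2d+1$.

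Gates at depth $d$ have rank $2d+3$. A gate with its buffers and tails forms a cell of size $O(mH)$, so $n=O(2^Hm^2H)$.

In a clean cell, the tails keep every buffer at $r_Y=2d+2$. Under either criterion, the gate is therefore won exactly when each of its buffers has a won successor outside the cell.

If a cover of size at most $k$ exists, place the decoys on it. All gates are won, so $\mathsf{OPT}\ge2^H$.

Otherwise, fix any placement. No root gate in a clean cell is won. Every node has a clean cell, since it has $k+1$ cells. By induction on depth, no gate in a clean cell is won. Won states can therefore occur only among the set states and in the following cells:

- the $k+1$ root cells;
- the at most $k$ cells that are not clean;
- the at most $2k(k+1)$ cells at children of nodes that have a cell that is not clean.

Hence $\mathsf{OPT}=O(m^3H)$. Since $2^{\varepsilon H}\ge m^6$, we have
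$$n^{-1+\varepsilon}\,2^H=\Omega\big(2^{\varepsilon H}/(m^2H)\big)=\Omega(m^4/H),$$
which exceeds this bound for large $m$. Ratio $n^{-1+\varepsilon}$ would thus distinguish the two cases. ∎

## 5. Conclusion

Under the sure winning criterion, joint decoy placement has a guarantee on every game, and its approximation threshold is an explicit function of $M/N$ and $\kappa/N$ unless P = NP. The reason is structural. Outside the region covered by a minimum separator, any cooperation among traps can be replaced fractionally by half a fake target per trap.

Two questions remain open. The reduction in Theorem 2 uses forks even when $\kappa=0$, so attack graphs may admit a ratio above $1-e^{-2N/(2N+M)}$ when $M>0$. Also, Lemma 3 relies on fake targets changing ranks, so comparable guarantees for the almost-sure criterion would require a different argument.
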